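# Invariant Feature Selection Without Invariant Features: A Sharp Threshold for Frozen Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (IRM) keeps a subset of the neurons in the last layer of a network. Its guarantees (Zhou et al., 2022; Du and Banerjee, 2025) assume that some neurons already are the invariant features. We ask what it does when every neuron is a random linear mixture of invariant, spurious and noise variables. First, we find an exact threshold. With $d_s$ spurious variables and environments $\mathcal E$, keeping $k$ neurons of a wide frozen layer recovers the optimal invariant predictor if and only if $(k+1)(|\mathcal E|-1)\ge d_s$. This holds for every $k$ at least $2|\mathcal E|$ below the latent dimension. On the same instances, training a layer of $k$ neurons with the same loss fails for every penalty weight. Second, we give non-asymptotic guarantees. Polynomial width and sample size suffice once $k$ exceeds the threshold by a constant fraction of the latent dimension, even with two environments.

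## 1 INTRODUCTION

Large networks often rely on correlations that disappear after deployment. Invariant Risk Minimization (Arjovsky et al., 2020) tries to prevent this by seeking a representation whose best linear readout is the same in all training environments. With few environments, however, a representation can pass this test and still use spurious information (Rosenfeld et al., 2020).

Sparsity is one proposed remedy. Zhou et al. (2022) prune weights throughout the network. Du and Banerjee (2025) constrain only the last layer, so that the method can be attached to an existing network. They analyze a layer in which $d_{\rm inv}$ coordinates are exactly the invariant features, with the sparsity budget set to $d_{\rm inv}$.

Two questions follow. First, an existing network need not separate the shape of an animal from the color of its background. Can selection find the invariant predictor when no neuron is invariant? Second, how many neurons should then be kept?

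We answer both for the loss and data model of Du and Banerjee (2025), observed through a random linear layer. Selection from a very wide random layer might be expected to imitate training, and so to inherit its failures. It does not. Training finds a misleading solution whenever one exists, whereas selection favors solutions that many nearly invariant subspaces approximate. We make the following contributions.

**Sharp Threshold.** Selection is consistent exactly when $(k+1)(|\mathcal E|-1)\ge d_s$ (Theorem 1). The budget is thus bounded from below by the number of spurious variables, and $d_{\rm inv}$ plays no part in the threshold.

**Separation from Training.** Optimizing the $k$ neurons freely fails on both sides of the threshold (Proposition 1).

**Non-Asymptotic Theory.** We give an explicit range of widths, penalty weights and sample sizes that guarantee recovery (Theorem 2), together with a lower bound on the width (Proposition 2).

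## 2 RELATED WORK

**Invariant Risk Minimization** Arjovsky et al. (2020) treat linearly mixed features in dimension $p$. Their guarantee for an exactly invariant representation of rank $r$ uses more than $p-r+p/r$ environments. The observation that high rank strengthens the invariance test is theirs. In a classification model, Rosenfeld et al. (2020) show that linear IRM succeeds if and only if $|\mathcal E|>d_s$, and Proposition 1 is a regression analogue of their failure case. Our threshold divides the environment requirement by about $k+1$, in a range of ranks where exact invariance does not identify the target.

**Domain Generalization** Methods that match class-conditional covariances can undo linear mixing with as few as two environments (Wang et al., 2022; Chen et al., 2022). Our subject is what the IRM loss itself selects. Work on invariant variable selection (Fan et al., 2024; Gu et al., 2025; Feng et al., 2026; Zhang et al., 2026) seeks an invariant subset of the observed covariates. Here, almost surely, no admissible subset represents the target exactly.

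**Sparse Representation** Random networks contain subnetworks that approximate a given target (Malach et al., 2020; Pensia et al., 2020), and some subnetworks generalize better out of distribution (Zhang et al., 2021). We must also show that a good subset beats every misleading one. The idea that random search favors solutions of large volume appears in Chiang et al. (2023), and the dominance of singular solutions is central to Watanabe (2009). Lemma 7 uses a planted second-moment argument in the spirit of Mossel et al. (2022).

## 3 PROBLEM SETTING

### 3.1 IRM SETTING

Let $\mathcal E=\{0,\dots,m\}$ with $m\ge1$. Each environment provides $n$ i.i.d. samples. A sample has a latent vector $z\in\mathbb R^p$ and a label $y$. For $v\in\mathbb R^p$, let $R^e(v)=\mathbb E^e(y-v^\top z)^2$, and let $R$ be the average of the $R^e$. Hats denote empirical versions, and $|\cdot|$ is the Euclidean norm.

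### 3.2 DATA GENERATION

The vector $z=(z_{\rm inv},z_s,z_r)$, with $p=d_{\rm inv}+d_s+d_r$, follows the model of Du and Banerjee (2025):

$$y=\gamma^\top z_{\rm inv}+\epsilon_{\rm inv},\qquad z_s^e=y\zeta+\alpha^e\odot\epsilon_s,\qquad z_r=\zeta_r\odot\epsilon_r. \tag{1}$$

The variables $z_{\rm inv},\epsilon_{\rm inv},\epsilon_s,\epsilon_r$ are independent and centered, with finite fourth moments and laws that do not depend on $e$. We take $|\gamma|=1$, $\operatorname{Var}\epsilon_{\rm inv}=\sigma^2$ and $\operatorname{Cov}\epsilon_s=I$. The optimal invariant predictor is $\beta^*=(\gamma,0,0)$.

Write $v_s$ for the spurious block of $v$, and $v_o$ for the other $p_o=p-d_s$ coordinates. For each spurious coordinate $i$, set

$$A_i=\big((\alpha_i^e)^2-(\alpha_i^0)^2\big)_{e=1}^m\in\mathbb R^m,\qquad Q(u)=\sum_i u_i^2A_i .$$

With $\Sigma_e=\mathbb E^e zz^\top$, expanding the square gives

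$$R^e(v)=\sigma^2-2\sigma^2\zeta^\top v_s+(v-\beta^*)^\top\Sigma_e(v-\beta^*),\qquad R^e(v)-R^0(v)=Q_e(v_s). \tag{2}$$

We assume throughout:

- **(A1)** The covariance $C_e$ of $(z,y)$ is positive definite for each $e$, and every $\zeta_i$ is nonzero.
- **(A2)** Any $m$ of the vectors $A_i$ are linearly independent.
- **(A3)** The origin lies in the convex hull of the $A_i$.

*Remark 1.* For two environments, (A2) says that every spurious noise level changes, and (A3) says that some rise while others fall. Without (A3), $Q(v_s)=0$ forces $v_s=0$, so exact IRM already rejects the spurious variables. Thus (A3) singles out the difficult instances. □

### 3.3 SELECTING NEURONS

The learner observes only $(Wz,y)$. The frozen layer $W\in\mathbb R^{d\times p}$ has independent rows $w_i\sim N(0,I_p)$, drawn independently of the data. A readout $\theta\in\mathbb R^d$ supported on $S$ computes the latent predictor $v=W^\top\theta$, which lies in $V_S=\operatorname{span}\{w_i:i\in S\}$.

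For a subspace $V$ and $v\in V$, define

$$J(V,v)=\frac1{|\mathcal E|}\sum_{e}\Big[R^e(v)-\min_{v'\in V}R^e(v')\Big],\qquad \mathcal L(V,v)=R(v)+\rho J(V,v).$$

This is the minimax loss of Du and Banerjee (2025), divided by $|\mathcal E|$. A *pair* is $(S,v)$ with $|S|=k$ and $v\in V_S$. Sparse IRM returns a pair $(\hat S,\hat v)$ minimizing $\hat{\mathcal L}(V_S,v)$. This loss is computable from $\theta$ and the observed data alone. All results assume

$$1\le k\le p-2|\mathcal E| .$$

Some upper limit is needed. For $k\ge p$, every $V_S$ equals $\mathbb R^p$ and the method reduces to pooled least squares.

## 4 SPARSE IRM ON A FROZEN LAYER

### 4.1 THEORETICAL RESULTS

We begin with the trained layer, which may choose any $k$-dimensional subspace.

**Proposition 1** (Training fails). *There is $\eta>0$ such that, for every $\rho\ge0$, every minimizer of $\mathcal L(V,v)$ over all $k$-dimensional $V$ and $v\in V$ has $|v-\beta^*|>\eta$.*

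*Proof.* By (A3), some $u\ne0$ has $Q(u)=0$. Choose its signs so that $\zeta^\top u>0$. By (2), all the $R^e$ agree on the plane spanned by $\beta^*$ and $(0,u,0)$. Their common minimizer $v^\circ$ on this plane satisfies

$$R(v^\circ)<\sigma^2,\qquad v^\circ_s\ne0,\qquad v^\circ\perp\nabla R^e(v^\circ)\ \text{ for all } e. \tag{3}$$

Since $k\le p-m-1$, some $k$-dimensional $V\ni v^\circ$ is orthogonal to all these gradients, and then $J(V,v^\circ)=0$. Every minimizer therefore has $R(v)\le R(v^\circ)<R(\beta^*)$. □

Restricting the same loss to a random dictionary changes the outcome.

**Theorem 1** (Sharp threshold). *Fix the model and $k$. Let $d\to\infty$ with $n\ge d^{2/m}\log d$.*

*(a) If $(k+1)m\ge d_s$ and $\rho=d^{2/m}\log\log d$, then $\hat v\to\beta^*$ in probability.*

*(b) If $(k+1)m<d_s$, then for every $\delta>0$ there is $\eta>0$ with the following property. For all large $d$, with probability at least $1-\delta$, every minimizer for every $\rho\ge0$ has $|\hat v-\beta^*|>\eta$.*

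*Remark 2.* Part (b) rules out even a penalty weight tuned with knowledge of $\beta^*$. The theorem also holds with $|S|\le k$ in place of $|S|=k$. Its proof further shows that any $\rho=o(d^{2/m})$ fails, whatever $k$ is. Widening the layer at a fixed penalty weight therefore eventually destroys recovery. □

For explicit bounds, let $\kappa\ge p$ be any number such that:

- the eigenvalues of every $C_e$ lie in $[1/\kappa,\kappa]$, and $\mathbb E^e|(z,y)|^4\le\kappa$;
- every $|\zeta_i|$ is at least $1/\kappa$;
- every matrix formed from $m$ of the $A_i$ has least singular value at least $1/\kappa$.

Any larger number also qualifies, so $\kappa$ can absorb the desired accuracy and confidence.

**Theorem 2** (Width and sample complexity). *There is $C\ge1$, depending only on $m$, such that the following holds. If*

$$\kappa^{Cp/k}\rho^{d_s/(2k)}\ \le\ d\ \le\ \kappa^{-Cp/k}\rho^{m/2}\qquad\text{and}\qquad n\ge\kappa^C\rho, \tag{4}$$

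*then $|\hat v-\beta^*|\le1/\kappa$ with probability at least $1-1/\kappa$.*

*Remark 3.* When $km>d_s$, the choice $\rho=\kappa^{6Cp/(km-d_s)}$ makes (4) feasible with $d,n\le\kappa^{O(p/(km-d_s))}$. These are polynomial in $\kappa$ when $km-d_s=\Omega(p)$. One example is two environments with $d_s=p/2$ and $k=3p/4$. With four or more environments, (4) also permits $d\gg n$. □

An exponent of order $p/k$ in the width cannot be avoided.

**Proposition 2** (Width lower bound). *The probability that any pair has $|v-\beta^*|\le\eta$ is at most $(ed/k)^k e^{p/2}\eta^{p-k}$.*

*Proof.* The squared projection of a unit vector on a uniform $l$-dimensional subspace is at most $tl/p$ with probability at most $(et)^{l/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2; the bound is trivial for $t\ge1$). Apply this to $V_S^\perp$, with $l=p-k$ and $t=\eta^2p/l$. Then use $(p/l)^l\le e^k$ and sum over $S$. □

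For $k\le p/2$, reaching accuracy $1/\kappa$ with probability $1/2$ thus requires $d\ge\frac{k}{2e}(\kappa/e)^{p/(2k)}$, under any selection rule.

### 4.2 PROOF SKETCHES

This section gives intuition only. Complete proofs are in the appendices.

After fitting one environment, invariance on a $k$-dimensional subspace imposes $km$ further equations. A random subspace satisfies them to precision $\varepsilon$ by accident with probability about $\varepsilon^{km}$. Among roughly $d^k$ subsets, the best accident has $\varepsilon\approx d^{-1/m}$.

Now consider predictors with $|v_s|\approx r$, which occupy volume about $r^{d_s}$. Of the $km$ equations, $(k-1)m$ are linear in $v_s$ and $m$ are quadratic. Small $r$ makes them easier to satisfy by a factor $r^{-(k-1)m-2m}$. This scale therefore contributes

$$\varepsilon^{km}\,r^{\,d_s-(k+1)m}.$$

Small scales dominate the sum over dyadic $r$ exactly when $(k+1)m\ge d_s$. Among predictors with small $v_s$, the risk term then picks out $\beta^*$.

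Two steps need care. The equations can degenerate, which Appendix B controls. The subsets also overlap heavily, so a large expected count does not by itself give a good subset. Appendix C shows that it does for every property that depends only on the span.

## 5 CONCLUSIONS

Last-layer selection can recover the invariant predictor from a layer with no invariant neuron, on instances where training that layer fails. It must keep at least $d_s/(|\mathcal E|-1)-1$ neurons, and polynomial width requires a budget nearly proportional to the latent dimension. Our results concern linear layers and global minimizers. We do not show that iterative hard thresholding finds these minimizers, and nonlinear or pretrained layers remain open.

## References

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2020.

Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, and A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.

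P. Chiang et al. Loss landscapes are all you need. *ICLR*, 2023.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

J. Du and A. Banerjee. Computationally efficient methods for invariant feature selection with sparsity. *UAI*, 2025.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

Y. Feng, S. Zhou, X. Guo, and L. Kong. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

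E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. arXiv:2010.05761, 2020.

R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

H. Wang, H. Si, B. Li, and H. Zhao. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

D. Zhang, K. Ahuja, Y. Xu, Y. Wang, and A. Courville. Can subnetwork structure be the key to out-of-distribution generalization? *ICML*, 2021.

X. Zhang, R. Mazumder, and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

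X. Zhou, Y. Lin, W. Zhang, and T. Zhang. Sparse invariant risk minimization. *ICML*, 2022.

## A NOTATION AND BASIC ESTIMATES

The symbol $\Lambda$ denotes a power of $\kappa$ whose exponent depends only on $m$ and may change between occurrences. A hypothesis such as $\varepsilon\le1/\Lambda$ is imposed with a sufficiently large exponent. Positive constants $c,C$ may depend on the fixed model and on $k$, except for the constant in (4). Balls $B(v,r)$ are closed.

Let $b=\mathbb E zy$, which does not depend on $e$, and let $D_e=\Sigma_e-\Sigma_0$. Define

$$h(v)=b-\Sigma_0v,\qquad D(v)=[D_1v,\dots,D_mv],\qquad H(v)=[h(v),D(v)],$$

$$F(v)=H(v)^\top v=(F_0(v),Q(v_s)),\qquad \Delta(V,v)=\|P_VH(v)\|_F,$$

where $F_0(v)=v^\top h(v)$ and $P_V$ is the orthogonal projection onto $V$. The map $H$ is $\Lambda$-Lipschitz.

Put $a_i=(\alpha_i^0)^2$ and $\omega(v)=\mathbb Ey^2-b^\top v=R^0(v)+F_0(v)$. By (1), the row of $H$ at a spurious coordinate $i$ is

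$$H_i(v)=\big(\omega(v)\zeta_i-a_iv_i,\ \ v_iA_i^\top\big). \tag{5}$$

The other rows of $D(v)$ vanish. Also $F(\beta^*)=0$, and the derivative of $F_0$ at $\beta^*$ in direction $\beta^*$ is $-\beta^{*\top}\Sigma_0\beta^*\ne0$.

Let $\xi=\max_e\|\hat C_e-C_e\|$, where $\hat C_e$ is the empirical second-moment matrix. Chebyshev's inequality gives

$$\Pr(\xi>t)\le(m+1)\kappa/(nt^2). \tag{6}$$

**Lemma 1.** *If $\xi\le1/(2\kappa)$, then for all $V$ and $v\in V$ we have $|\hat R-R|\le\kappa\xi R$ and*

$$\hat J^{1/2}\le\Lambda\big(\Delta+\xi(1+|v|)\big),\qquad \Delta\le\Lambda\big(\hat J^{1/2}+\xi(1+|v|)\big).$$

*Proof.* The risk $R^e(v)$ is the quadratic form of $C_e$ at $(v,-1)$, which gives the first claim. Let $U$ be an orthonormal basis matrix of $V$, and let $\hat g_e=-\frac12\nabla\hat R^e(v)$. Then

$$\hat R^e(v)-\min_V\hat R^e=\hat g_e^\top U(U^\top\hat\Sigma_eU)^{-1}U^\top\hat g_e,$$

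which is within a factor $2\kappa$ of $|P_V\hat g_e|^2$. Finally, $\hat g_e$ is within $\xi(1+|v|)$ of $h(v)-D_ev$, where $D_0=0$. □

**Lemma 2.** *Let $\rho\ge1$ and $N\ge\Lambda$. Suppose that:*

1. *no pair has $|v|\le N$, $|v_s|\ge1/N$ and $\Delta\le N/\sqrt\rho$;*
2. *some pair has $|v-\beta^*|\le1/N$ and $\Delta\le1/(N\sqrt\rho)$;*
3. *$\xi\le1/(N\sqrt\rho)$.*

*Then every minimizer satisfies $|\hat v-\beta^*|^2\le\Lambda/N$.*

*Proof.* By (2) and Lemma 1, the pair in condition 2 has empirical loss at most $\sigma^2+\Lambda/N$. A minimizer therefore has $R(\hat v)\le\sigma^2+\Lambda/N$ and $\hat J\le\Lambda/\rho$. It follows that $|\hat v|\le\Lambda$ and $\Delta\le\Lambda/\sqrt\rho$. Condition 1 now forces $|\hat v_s|<1/N$, and (2) gives the conclusion. □

## B VOLUMES OF NEARLY INVARIANT SUBSPACES

Let $\mu$ be the uniform probability measure on subspaces of a given dimension. For compact $O\subset\mathbb R^p$, define

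$$T(O,\varepsilon)=\mu\{V:\ \dim V=k,\ \Delta(V,v)\le\varepsilon\text{ for some }v\in V\cap O\}.$$

Write $\operatorname{vol}H=\det(H^\top H)^{1/2}$, and let $O^\varepsilon$ be the $\varepsilon$-neighborhood of $O$.

**Lemma 3.** *If $O\subset\{1/\kappa\le|v|\le\kappa\}$ and $\varepsilon\le1/(2\kappa)$, then*

$$T(O,\varepsilon)\le\Lambda^p\varepsilon^{km-m-1}\int_{O^\varepsilon}\mathbf 1\{|F|\le\Lambda\varepsilon\}\,(\operatorname{vol}H)^{-(k-1)}\,dv, \tag{7}$$

$$T(O,\varepsilon)\ge c\,\varepsilon^{km-m-1}\int_{O}\mathbf 1\{|F|\le c\varepsilon,\ |v_s|\ge\varepsilon\}\,|v_s|^{-m(k-1)}\,dv. \tag{8}$$

*Proof.* Let $V_v$ be uniform among the $k$-dimensional subspaces containing $v$. For $f\ge0$, polar coordinates and rotation invariance give

$$\mathbb E\int_Vf(V,v)\,dv=\frac{|\mathbb S^{k-1}|}{|\mathbb S^{p-1}|}\int_{\mathbb R^p}|v|^{k-p}\,\mathbb Ef(V_v,v)\,dv. \tag{9}$$

*Upper bound.* If $V$ is counted by $T$, then $V\cap O^\varepsilon$ contains a $k$-dimensional ball of radius $\varepsilon$ on which $\Delta\le\Lambda\varepsilon$. By (9),

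$$T\le\Lambda^p\varepsilon^{-k}\int_{O^\varepsilon}\Pr\big(\Delta(V_v,v)\le\Lambda\varepsilon\big)\,dv.$$

Generate $V_v$ from $v$ and $k-1$ independent uniform points $g_j$ of the unit ball. The event in the integral requires $|F(v)|\le\Lambda\varepsilon$ and $|H^\top g_j|\le\Lambda\varepsilon$ for every $j$. Each $(m+1)$-dimensional marginal of $g_j$ has density at most $\Lambda$. So each condition on $g_j$ has probability at most $\Lambda\varepsilon^{m+1}/\operatorname{vol}H$, which proves (7).

*Lower bound.* The set $\{v\in V:|P_Vh(v)|\le\varepsilon\}$ has diameter at most $2\kappa\varepsilon$. By (9),

$$T\ge c\,\varepsilon^{-k}\int_O\Pr(\Delta(V_v,v)\le\varepsilon)\,dv.$$

Fix $v$ with $|F(v)|\le c\varepsilon$ and $|v_s|\ge\varepsilon$. Choose orthonormal $n_0,\dots,n_m\in v^\perp$ whose span contains the projections onto $v^\perp$ of the columns of $H$. Take $n_0$ so that the projection of $h$ is a multiple of it.

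Generate $V_v\cap v^\perp$ from $k-1$ standard Gaussian vectors $g_j\in v^\perp$. Require that:

- $|g_j^\top n_0|\le c\varepsilon$ and $|g_j^\top n_l|\le c\varepsilon/|v_s|$, for all $j$ and all $l\ge1$;
- the remaining $(p-m-2)\times(k-1)$ coordinate matrix has least singular value at least 1.

These events are independent, with joint probability at least $c(\varepsilon^{m+1}|v_s|^{-m})^{k-1}$. Since $|D_ev|\le C|v_s|$, they imply $\Delta\le\varepsilon$ when $c$ is small. This proves (8). □

**Lemma 4** (Accidental invariance). *For $O=\{|v|\le\kappa,\ |v_s|\ge1/\kappa\}$ and every $\varepsilon>0$, we have $T(O,\varepsilon)\le\Lambda^p\varepsilon^{km}$.*

*Proof.* We may assume $\varepsilon\le1/\Lambda$, since otherwise the bound is trivial. Let $Z=O^\varepsilon\cap\{|F|\le\Lambda\varepsilon\}$ be the domain in (7).

*Step 1: $F$ is regular on $Z$.* Let $I$ index the $m$ largest spurious coordinates of $v$ in absolute value. Let $r$ be the largest absolute value among the other spurious coordinates. Then

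$$\kappa^{-1}\max_{i\in I} v_i^2\le\Big|\sum_{i\in I}v_i^2A_i\Big|\le\Lambda\varepsilon+\Lambda r^2.$$

Hence $r\ge1/\Lambda$. The rows in $I$ now show that $\sigma_{\min}(D(v))\ge1/\Lambda$.

The gradient matrix of $F$ is $\nabla F=[b-2\Sigma_0v,\,2D(v)]$. We have

$$v^\top(b-2\Sigma_0v)=F_0-v^\top\Sigma_0v\le-1/\Lambda,\qquad |v^\top D(v)|\le\Lambda\varepsilon.$$

Suppose $\nabla F$ maps a unit vector $(t_0,t)$ to a vector of length $\tau$. Taking the inner product with $v$ gives $|t_0|\le\Lambda(\tau+\varepsilon)$. The bound on $\sigma_{\min}(D(v))$ then gives $|t|\le\Lambda(\tau+\varepsilon)$. Thus $\sigma_{\min}(\nabla F)\ge1/\Lambda$.

*Step 2: volume in a cube.* By Cauchy–Binet, at each point of $Z$ one of the $\binom p{m+1}\le\Lambda$ maximal minors of $\nabla F$ has magnitude at least $1/\Lambda$. Fix the coordinates outside that minor. By Bézout's theorem, the resulting quadratic map has at most $2^{m+1}$ nonsingular preimages of any point. The area formula then gives, for every axis-parallel cube $K$ of side $\ell$,

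$$\operatorname{Leb}(Z\cap K)\le\Lambda\,\varepsilon^{m+1}\ell^{\,p-m-1}. \tag{10}$$

*Step 3: degeneracy of $H$.* Let $\tau(v)$ be the distance from $h(v)$ to the column space of $D(v)$. By Step 1, $\operatorname{vol}H\ge\tau(v)/\Lambda$.

Suppose $v\in Z$ and $\tau(v)\le\tau\le1/\Lambda$. Then $|h(v)-D(v)\lambda|\le\tau$ for some $\lambda$ with $|\lambda|\le\Lambda$. By (5),

$$|\omega\zeta_i-(a_i+\lambda^\top A_i)v_i|\le\tau\ \text{ for spurious } i,\qquad |h_o(v)|\le\tau. \tag{11}$$

Since $\omega=R^0+F_0\in[1/\Lambda,\Lambda]$, this forces $|a_i+\lambda^\top A_i|\ge1/\Lambda$ for every $i$.

Take two such points whose parameters $(\omega,\lambda)$ differ by at most $\tau$. By the first part of (11), their spurious blocks differ by at most $\Lambda\tau$. By the second part, so do their other blocks. Thus $Z\cap\{\tau(v)\le\tau\}$ is covered by $\Lambda\tau^{-(m+1)}$ cubes of side $\Lambda\tau$. By (10), its volume is at most

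$$\Lambda^p\varepsilon^{m+1}\tau^{\,p-2m-2}.$$

Because $k-1<p-2m-2$, summing over dyadic $\tau$ bounds the integral in (7) over $\{\tau(v)\le1/\Lambda\}$ by $\Lambda^p\varepsilon^{m+1}$. On the rest of $Z$, the same bound follows from (10) with a single cube. □

**Lemma 5** (The threshold in volume). *Fix the model.*

*(a) For every small $r>0$, there is $c>0$ such that $T(B(v^\circ,r),\varepsilon)\ge c\,\varepsilon^{km}$ for all small $\varepsilon$.*

*(b) Suppose $(k+1)m\ge d_s$. For every small $\eta>0$, there is $c>0$ such that $T(B(\beta^*,\eta),\varepsilon)\ge c\,\varepsilon^{km}\log(1/\varepsilon)$ for all small $\varepsilon$.*

*(c) Suppose $(k+1)m<d_s$. There are $C,\eta_0>0$ such that $T(B(\beta^*,\eta),\varepsilon)\le C\eta\,\varepsilon^{km}$ whenever $\varepsilon\le\eta\le\eta_0$.*

*Proof.* Enlarge $\kappa$ so that Lemma 3 applies to these balls and $v^\circ$ lies in the set of Lemma 4.

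(a) By (3), $F(v^\circ)=0$. By Step 1 above, $F$ is a submersion at $v^\circ$. So $\{|F|\le c\varepsilon\}$ has volume at least $c'\varepsilon^{m+1}$ in the ball. Apply (8).

(b) The derivative of $F_0$ at $\beta^*$ along $\beta^*$ is nonzero. By the implicit function theorem, there is $r_0\in(0,1)$ such that, for each $|u|\le r_0$, the set

$$\{v_o:\ (v_o,u)\in B(\beta^*,\eta),\ |F_0|\le c\varepsilon/2\}$$

has volume at least $c'\varepsilon$. After adjusting constants, (8) gives

$$T\ge c\,\varepsilon^{km-m}\int_{\varepsilon\le|u|\le r_0}\mathbf 1\{|Q(u)|\le c\varepsilon\}\,|u|^{-m(k-1)}\,du.$$

By (A3), $Q$ has a zero of norm $3/4$. By (A2), this zero has more than $m$ nonzero coordinates, so $Q$ is a submersion there. By homogeneity, for $r\ge\sqrt\varepsilon$,

$$\operatorname{Leb}\{r/2<|u|<r,\ |Q(u)|\le c\varepsilon\}\ge c'r^{d_s}(\varepsilon/r^2)^m.$$

Each dyadic $r\in[\sqrt\varepsilon,r_0]$ therefore contributes at least $c\,\varepsilon^{km}r^{d_s-(k+1)m}\ge c\,\varepsilon^{km}$. There are at least $c\log(1/\varepsilon)$ such scales.

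(c) Put $x=v_s/\omega(v)$. Since $\omega(\beta^*)=\sigma^2$ and $\beta^*_s=0$, the variables $(v_o,x)$ are smooth coordinates near $\beta^*$. We have $Q(v_s)=\omega^2Q(x)$. By (5), the spurious rows of $H$ equal $\omega\tilde H_i$, where

$$\tilde H_i=(\zeta_i-a_ix_i,\ x_iA_i^\top).$$

For fixed $x$, the condition $|F_0|\le C\varepsilon$ confines $v_o$ to volume at most $C'\varepsilon$. Thus (7) gives

$$T\le C\varepsilon^{km-m}\int_{|x|\le C\eta}\mathbf 1\{|Q(x)|\le C\varepsilon\}\,(\operatorname{vol}\tilde H)^{-(k-1)}\,dx. \tag{12}$$

Split the domain according to the set $I$ of the $m$ largest $|x_i|$, and the dyadic $r$ with $r/2<\max_{i\notin I}|x_i|\le r$. At least $km+1$ indices lie outside $I$. From them, fix an index $i_0$ and $k$ disjoint $m$-sets $I_1,\dots,I_k$ avoiding $i_0$.

Let $M_j$ be the minor of $\tilde H$ on the rows $\{i_0\}\cup I_j$. With $\chi=(k-1)/k<1$, Cauchy–Binet gives

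$$(\operatorname{vol}\tilde H)^{-(k-1)}\le\prod_{j=1}^k|M_j|^{-\chi}.$$

The right side does not involve $x_I$. We integrate in three stages.

- **The coordinates in $I$.** The map $x_I\mapsto Q(x)$ is at most $2^m$-to-one, with Jacobian at least $cr^m$. These coordinates contribute at most $C\varepsilon^mr^{-m}$.
- **The coordinates in each $I_j$.** The minor $M_j$ is affine in each of them. The coefficient of their product is $\pm\zeta_{i_0}\det(A_i)_{i\in I_j}+O(\eta)$, which is bounded away from zero. Applying $\int_{-r}^r|at+a'|^{-\chi}dt\le C|a|^{-\chi}r^{1-\chi}$ to each variable in turn gives $Cr^{m(1-\chi)}$. The $k$ groups together contribute at most $Cr^m$.
- **The remaining coordinates.** These include $i_0$, and contribute at most $(2r)^{d_s-(k+1)m}$.

Each piece of (12) is therefore at most $C\varepsilon^{km}r^{d_s-(k+1)m}$. The exponent of $r$ is at least 1, so summing over $I$ and dyadic $r\le C\eta$ proves the claim. □

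## C FROM VOLUMES TO SUBSETS

**Lemma 6** (The first moment suffices for spans). *For all $k\le p$ and $\delta>0$, there is $C$ with the following property. If a Borel family $\mathcal A$ of $k$-dimensional subspaces satisfies $d^k\mu(\mathcal A)\ge C$, then with probability at least $1-\delta$ some $V_S$ belongs to $\mathcal A$.*

*Proof.* We first prove a one-step claim, with constants depending only on $j$ and $p$.

*Claim.* Let $j\ge2$, and let $\mathcal A$ be a family of $j$-dimensional subspaces with measure $t^j>0$. Draw $M=\lceil1/t\rceil$ Gaussian vectors $w_l$. With probability at least $c$, the family

$$\{U:\ \dim U=j-1,\ U+\mathbb Rw_l\in\mathcal A\text{ for some }l\}$$

has measure at least $ct^{j-1}$.

To prove this, let $x_1,\dots,x_j$ be independent Gaussian vectors with span $V$. Call $U$ *heavy* if $\Pr_w(U+\mathbb Rw\in\mathcal A)>2t$. By Markov's inequality, heavy subspaces have measure at most $t^{j-1}/2$.

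The Loomis–Whitney inequality for product measures (Finner, 1992) states that $\Pr(\bigcap_i E_i)\le\prod_i\Pr(E_i)^{1/(j-1)}$ when $E_i$ does not depend on $x_i$. Hence the $j$ spans obtained by omitting one vector are all heavy with probability at most $t^j/2$. By symmetry,

$$\Pr\big(V\in\mathcal A,\ \operatorname{span}(x_1,\dots,x_{j-1})\text{ is not heavy}\big)\ge t^j/(2j).$$

Call $w$ *heavy* if $\mu\{U:U+\mathbb Rw\in\mathcal A\}>Lt^{j-1}$, where $L$ is a large constant. Heavy vectors form a cone of Gaussian measure at most $t/L$. Let $\pi(V)$ be the heavy fraction of the unit sphere of $V$.

By the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1), the conditional density of $(x_1,\dots,x_j)$ on $V^j$ is proportional to $|\det(x_1,\dots,x_j)|^{p-j}e^{-\sum|x_i|^2/2}$. The directions therefore have uniform marginals. Their joint density is positive almost everywhere and, in orthonormal coordinates, does not depend on $V$.

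By absolute continuity, there is $c_0>0$ such that $\pi(V)\ge1/(8j)$ implies $\Pr(\text{all }x_i\text{ heavy}\mid V)\ge c_0$. For large $L$ this gives

$$\mu\{\pi\ge1/(8j)\}\le(t/L)^j/c_0\le t^j/(8j).$$

It follows that $\Pr(V\in\mathcal A,\ x_j\text{ heavy})=\mathbb E[\mathbf 1_{\mathcal A}\pi]\le t^j/(4j)$.

Call $(U,w)$ *good* if neither member is heavy and $U+\mathbb Rw\in\mathcal A$. The good set has measure at least $t^j/(4j)$. Let $X$ be the measure of those $U$ that are good with some $w_l$.

For fixed $U$, the probability $g(U)$ of being good with $w_l$ is at most $2t$, so $Mg(U)\le4$. Therefore

$$\mathbb EX=\mathbb E[1-(1-g)^M]\ge M\,\mathbb Eg/5\ge t^{j-1}/(20j).$$

Also, $X$ is at most a sum of $M$ independent variables, each bounded by $Lt^{j-1}$ and of mean at most $t^j$. So $\mathbb EX^2\le(4+2L)t^{2j-2}$. The Paley–Zygmund inequality proves the claim.

Apply the claim for $j=k,\dots,2$, with fresh vectors each time. A final family of lines with measure $t$ is hit by $\lceil1/t\rceil$ vectors with probability at least $1-1/e$. In total, $O(\mu(\mathcal A)^{-1/k})$ vectors contain a basis of a member of $\mathcal A$ with probability at least $c$. Repeating on disjoint batches proves the lemma. □

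Lemma 6 does not give polynomial constants. For Theorem 2 we use a direct construction.

**Lemma 7.** *Let $0<\varepsilon\le1$ and $d\ge\Lambda^{p/k}\varepsilon^{-d_s/k}$. With probability at least $1-1/\kappa$, some pair has $|v-\beta^*|\le1/\kappa$ and $\Delta\le\varepsilon$.*

*Proof.* *Step 1: a random target.* Let $x$ be uniform in the ball of radius $r_0=1/\Lambda$ in the $(p_o-1)$-dimensional space $\{x:x_s=0,\ x^\top\Sigma_0\beta^*=0\}$. Put $B_0=\beta^{*\top}\Sigma_0\beta^*$. Let $\lambda$ be the smaller root of $\lambda(1-\lambda)B_0=x^\top\Sigma_0x$, and set $v=(1-\lambda)\beta^*+x$. Then $h=h(v)$ satisfies

$$h_o=\big(\Sigma_0(\lambda\beta^*-x)\big)_o,\qquad h_s=\omega\zeta,\qquad \omega=\sigma^2+\lambda B_0,\qquad v^\top h=0.$$

For small $r_0$, we have $|v-\beta^*|\le1/(2\kappa)$, and $x\mapsto x/\omega$ has a $\Lambda$-Lipschitz inverse.

Take two independent targets, and let $\varphi$ be the angle between $h$ and $h'$. The vectors $h/\omega$ and $h'/\omega'$ have the same spurious block $\zeta$, so they differ by at most $\Lambda\sin\varphi$. Moreover, $x/\omega$ is the image of $h/\omega$ under a linear map of norm at most $\Lambda$. Hence $|x-x'|\le\Lambda\sin\varphi$, and

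$$\Pr(\sin\varphi\le t)\le\min(1,\Lambda t)^{p_o-1}. \tag{13}$$

*Step 2: a planted law.* Set $\nu=\varepsilon/\Lambda\le1/2$. Independently draw $\theta$ uniformly from $[1,2]^k$ and a standard Gaussian matrix $G\in\mathbb R^{k\times p}$. With $\Pi G=P_{\theta^\perp}GP_{h^\perp}$, define

$$X=\theta v^\top/|\theta|^2+\Pi G+\nu(G-\Pi G).$$

Then $X^\top\theta=v+\nu G^\top\theta$ and $Xh=\nu Gh$. Let $\mathcal G_{\theta,x}$ be the set of matrices satisfying

$$|X^\top\theta-v|\le\Lambda\nu,\qquad|Xh|\le\Lambda\nu,\qquad1/\Lambda\le\sigma_{\min}(X)\le\|X\|\le\Lambda.$$

This set has planted probability at least $1/2$. Only the least singular value needs comment. After a rotation of the rows, the matrix with $\nu=0$ has one row $v/|\theta|$ and $k-1$ Gaussian rows in $h^\perp$. Projecting the latter off $v$ leaves a $(k-1)\times(p-2)$ Gaussian matrix, whose least singular value is at least $1/\Lambda$ with probability $0.9$. The block triangular form and the smallness of $\nu$ give the bound.

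If $X\in\mathcal G_{\theta,x}$, its row span and the predictor $X^\top\theta$ satisfy the conclusion of the lemma, because $H(v)=[h,0]$.

Let $\ell_{\theta,x}$ be the planted density relative to the standard Gaussian law, and define

$$f(X)=\mathbb E_{\theta,x}\big[\ell_{\theta,x}(X)\mathbf 1\{X\in\mathcal G_{\theta,x}\}\big].$$

Under the standard Gaussian law, $1/2\le\mathbb Ef\le1$. For $I\subset[k]$, let $f_I$ be the conditional expectation of $f$ given the rows in $I$. We will show that, for nonempty $I$,

$$\mathbb Ef_I^2\le K^{|I|},\qquad K=\Lambda^{p/k}\nu^{-d_s/k}. \tag{14}$$

We use the following fact. For $\tau<1$, the density ratio of $N(a,\tau^2)$ to $N(0,1)$ has maximum $\tau^{-1}\exp\big(a^2/(2-2\tau^2)\big)$.

*Step 3: all rows.* The kernel of $\Pi$ has dimension $k+p-1$. It contains the planted mean, whose norm is at most 2. Hence $\ell_{\theta,x}\le e^3\nu^{-(k+p-1)}$.

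Suppose $X\in\mathcal G_{\theta,x}\cap\mathcal G_{\theta',x'}$. Since $h-h'=-\Sigma_0(v-v')$, we get $|X\Sigma_0X^\top(\theta-\theta')|\le\Lambda\nu$. It follows that $|\theta-\theta'|+|x-x'|\le\Lambda\nu$.

The parameters compatible with a given $X$ thus have probability at most $(\Lambda\nu)^{k+p_o-1}$. So $f\le\Lambda^p\nu^{-d_s}$, which gives (14) for $I=[k]$.

*Step 4: $j=|I|<k$ rows.* Use an orthonormal basis of $\mathbb R^p$ that contains $\bar h=h/|h|$. In this basis the columns of the planted matrix are independent, and $X\bar h\sim N(0,\nu^2I_k)$. For any other basis vector $u$,

$$(Xu)_I\sim N\big(\theta_I\,v^\top u/|\theta|^2,\ \ I_j-(1-\nu^2)\theta_I\theta_I^\top/|\theta|^2\big).$$

The product of the density ratios of these other columns is at most

$$e^3\big(1-|\theta_I|^2/|\theta|^2\big)^{-p/2}\le e^3\Big(1+\frac{4j}{k-j}\Big)^{p/2}\le\Lambda^{pj/k}.$$

For the last step, the base is at most $e^{8j/k}$ if $j\le k/2$, and at most $(4k)^{2j/k}$ otherwise.

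Let $\phi$ be the density ratio of $N(0,\nu^2)$ to $N(0,1)$. We have shown that $f_I\le\Lambda^{pj/k}\,\mathbb E_x\prod_{i\in I}\phi(X_i^\top\bar h)$. A two-dimensional Gaussian integral gives

$$\mathbb E_w\,\phi(w^\top\bar h)\phi(w^\top\bar h')=\big(1-(1-\nu^2)^2\cos^2\varphi\big)^{-1/2}\le\min(1/\nu,\,1/\sin\varphi).$$

Therefore $\mathbb Ef_I^2\le\Lambda^{pj/k}\,\mathbb E\min(1/\nu,1/\sin\varphi)^j$.

If $k\le d_s$, the last expectation is at most $\nu^{-j}\le\nu^{-jd_s/k}$. Otherwise, set $q=j(1-d_s/k)$, so that $q\le k-d_s\le p_o-2$. By (13), the expectation is at most

$$\nu^{-jd_s/k}\,\mathbb E(\sin\varphi)^{-q}\le\nu^{-jd_s/k}(q+1)\Lambda^q.$$

This proves (14).

*Step 5: second moment.* Form $k$ disjoint blocks of $M=\lceil8k\kappa K\rceil$ neurons, as the hypothesis on $d$ allows. Let $Y$ be the average of $f$ over all choices of one neuron per block. Group two choices by the set of blocks on which they agree. Then (14) gives

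$$\operatorname{Var}Y\le\sum_{I\ne\emptyset}(K/M)^{|I|}=(1+K/M)^k-1\le1/(4\kappa).$$

Since $\mathbb EY\ge1/2$, Chebyshev's inequality gives $\Pr(Y=0)\le1/\kappa$. When $Y>0$, some choice of neurons lies in some $\mathcal G_{\theta,x}$. □

## D PROOFS OF THE THEOREMS

**Proof of Theorem 1(a).** Fix a large $N$. We check the three conditions of Lemma 2.

By Lemma 4, with $N$ in place of $\kappa$, condition 1 fails with probability at most

$$C_Nd^k\rho^{-km/2}=C_N(\log\log d)^{-km/2}\to0.$$

By Lemma 5(b),

$$d^k\,T\big(B(\beta^*,1/N),\,1/(N\sqrt\rho)\big)\ge c_N(\log\log d)^{-km/2}\log d\to\infty.$$

Lemma 6 therefore gives condition 2 with probability tending to one. Since $n/\rho\to\infty$, (6) does the same for condition 3. Thus $|\hat v-\beta^*|^2\le\Lambda/N$ with probability tending to one, and $N$ was arbitrary. □

**Proof of Theorem 1(b).** Choose a small ball around $v^\circ$ on which $R\le\sigma^2-c_1$, with $c_1>0$. Let $\varepsilon=ad^{-1/m}$. By Lemmas 5(a) and 6, we can fix $a$ so that, for large $d$, with probability at least $1-\delta/3$ some pair $(S',v')$ has $v'$ in this ball and $\Delta\le\varepsilon$.

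By (6), $\xi\le\varepsilon$ with probability tending to one. Lemma 1 then gives

$$\hat R(v')\le\sigma^2-c_1/2,\qquad\hat J(V_{S'},v')\le C_1\varepsilon^2. \tag{15}$$

Lemma 1 also provides $C_2$ such that every pair with $|v-\beta^*|\le1$ and $\Delta>C_2\varepsilon$ has $\hat J>C_1\varepsilon^2$.

By Lemma 5(c), a pair with $|v-\beta^*|\le\eta$ and $\Delta\le C_2\varepsilon$ exists with probability at most $C\eta(C_2a)^{km}$. Choose $\eta$ so that this is below $\delta/3$, and so that $R\ge\sigma^2-c_1/4$ on $B(\beta^*,\eta)$.

For large $d$, with probability at least $1-\delta$, every pair within $\eta$ of $\beta^*$ then has both a larger empirical risk and a larger empirical penalty than $(S',v')$. No such pair is a minimizer for any $\rho\ge0$. □

**Proof of Remark 2.** Suppose sets of size $j\le k$ are allowed. The existence arguments are unchanged. The union bounds from Lemmas 4 and 5(c) apply to each $1\le j\le k$ at the same scale $d^{-1/m}$. The empty set gives $v=0$, which lies in neither of the regions being excluded.

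The derivation of (15) did not use the inequality between $(k+1)m$ and $d_s$. If $\rho=o(d^{2/m})$, then $\rho\varepsilon^2\to0$. So with probability tending to one, every minimizer has $R(\hat v)\le\sigma^2-c_1/4$, and is bounded away from $\beta^*$. □

**Proof of Theorem 2.** Choose $N\ge3\kappa$, a power of $\kappa$ with exponent depending only on $m$, so that Lemma 2 applies and gives error at most $1/\kappa$. The upper bound on $d$ in (4) implies $\rho\ge1$. We apply Lemmas 4 and 7 with $N$ in place of $\kappa$.

By Lemma 4, condition 1 of Lemma 2 fails with probability at most

$$\Lambda^p(d\rho^{-m/2})^k\le(\Lambda\kappa^{-C})^p.$$

By Lemma 7 with $\varepsilon=1/(N\sqrt\rho)$, condition 2 fails with probability at most $1/N$, provided $d\ge\Lambda^{p/k}\rho^{d_s/(2k)}$. By (6), condition 3 fails with probability at most $\Lambda\rho/n$.

For $C$ large in terms of $m$, the hypotheses (4) make each failure probability at most $1/N$. Their sum is at most $1/\kappa$. □
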